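\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{soul}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title[High Friction Limit of the Vlasov--Navier--Stokes System]{High Friction Limit of the Vlasov--Navier--Stokes System for Large Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
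The Vlasov--Navier--Stokes system describes a spray of inertial particles in a viscous fluid. As the relaxation time $\eps$ of the particles tends to zero, they are expected to follow the fluid. Existing justifications rely on Lipschitz control of the fluid velocity, and are restricted to short times or to small data. We treat arbitrary finite-energy weak solutions on the torus in dimensions two and three. We first prove that inertial particles in any incompressible velocity field $u$ preserve volume up to a total variation error $\mathcal O(\eps(1+\|\nabla u\|_{L^2_{t,x}}^2))$. For light particles, we deduce convergence to the transport--Navier--Stokes system at the level of Leray solutions, for large data and all times. For fine particles, we deduce convergence to the inhomogeneous Navier--Stokes equations for as long as the limit solution is smooth, hence for all times in dimension two. The data need be neither small nor well prepared.
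\end{abstract}

\maketitle

\section{Introduction}

Thin sprays are commonly modelled by a kinetic equation for the droplets, coupled by a drag force to the incompressible Navier--Stokes equations for the surrounding gas. The resulting Vlasov--Navier--Stokes system has global weak solutions of finite energy \cite{BDGM,HMMM}. The velocity of a droplet relaxes to that of the gas on a time scale $\eps$, which is often very short. Formally, as $\eps\to0$, the droplets become a density transported by the fluid. If their total mass is negligible (\emph{light particles}), the fluid solves the Navier--Stokes equations. If it is comparable to the mass of the fluid (\emph{fine particles}), the mixture solves the inhomogeneous Navier--Stokes equations; see \cite{BDM,HM}.

The obstacle to a proof is that inertial particles cluster, even in an incompressible fluid. They are expelled from vortices \cite{Maxey}. Where the velocity gradient reaches size $1/\eps$, their trajectories can cross and form caustics \cite{FFS,WM}. In dimension $d$ the phase space density grows like $e^{dt/\eps}$, and the conservation laws bound the spatial density $\rho^\eps$ only in $L^1$. The fluid velocity $u^\eps$ is bounded only in the energy space, so these bounds do not even identify the limit of the flux $\rho^\eps u^\eps$. A Lipschitz bound on $u^\eps$ would prevent clustering, but for large data in three dimensions it is unknown even without particles. This leads to the following question. \ul{Does the energy inequality alone control clustering well enough to justify the high friction limit?}

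When the particles also undergo Brownian motion, an entropy bound is available, and hydrodynamic limits were obtained by Goudon, Jabin and Vasseur \cite{GJV}. Without diffusion, Jabin \cite{Jabin} and Goudon \cite{Goudon} treated simplified couplings, and H\"ofer \cite{Hofer} treated the steady Stokes equation, for which a Lipschitz bound can be propagated. The closest work is the memoir of Han-Kwan and Michel \cite{HM}. It justifies the light, the light and fast, and the fine particle regimes of the full system on $\T^3$. Building on \cite{HMM}, it bounds $\rho^\eps$ in $L^\infty$ by keeping $\int\|\nabla u^\eps\|_{L^\infty}\de t$ small. This requires data more regular than the energy class, together with either a short time interval or smallness and preparation assumptions. The method has been extended to gravity in a half-space \cite{Ertz} and to inhomogeneous fluids \cite{SWYZ}. To our knowledge, the limit for large data beyond a short time has remained open in each of the three regimes.

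\subsection{Our Contributions}
We work with arbitrary weak solutions that satisfy the energy inequality.
\begin{itemize}
\item In Theorem~\ref{t:TV} we consider inertial particles in any divergence-free field $u\in L^2_tH^1_x$. Outside a set of initial positions of measure $\mathcal O(\eps\|\nabla u\|^2_{L^2_{t,x}})$, trajectories do not cross and the density stays bounded. The particle flow preserves volume up to $\mathcal O(\eps)$ in total variation, with a constant independent of the length of the time interval.
\item In Theorem~\ref{t:light} we settle the problem for light particles, including the light and fast regime. For $L^2$ fluid data of any size and on any time interval, a subsequence converges to a Leray solution and to the density that it transports. The density converges strongly in $L^1$, uniformly in time.
\item In Theorem~\ref{t:fine} we prove the fine particle limit on the whole lifespan of a smooth solution of the limit system, without smallness or preparation. For well-prepared data the error is $\mathcal O(\sqrt\eps)$. Without a smooth limit solution, Theorem~\ref{t:general} still gives strong compactness and the exact transport equation. In that case the momentum equation contains a defect stress, which we can exclude only conditionally.
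\end{itemize}

The starting point is an idea of Huang, Huang and Lin \cite{HHL}, from their analysis of deterministic samplers for generative models. They regard an approximate dynamics $X_t$ as the exact flow of the effective field $\widetilde u_t=(\partial_tX_t)\circ X_t^{-1}$ \cite[Proposition D.1]{HHL}. They then bound the total variation distance from a reference density $q_t$, transported by $u_t$, by
\begin{equation}\label{e:HHL}
\int_0^T\big\|\nabla\cdot\big(q_t(\widetilde u_t-u_t)\big)\big\|_{L^1}\de t
\end{equation}
\cite[Theorem A.1]{HHL}. The defect is integrated against the reference density only, and no exponential of a Lipschitz constant appears. We treat inertia as such an approximation, with $\eps$ in the role of the step size and $q_t\equiv1$. Maxey's formal expansion \cite{Maxey} gives $\nabla\cdot\widetilde u\approx-\eps\tr((\nabla u)^2)$. Hence \eqref{e:HHL} should be at most $\eps$ times the viscous dissipation, which the energy inequality controls.

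The difficulty is that $X_t$ need not be invertible. We discard a particle once it has accumulated too much of the squared maximal function of $\nabla u$. On the remaining particles $X_t$ is injective and nearly preserves volume, and this in turn shows that few particles are discarded. The use of maximal functions along trajectories is due to Crippa and De Lellis \cite{CDL}. They assume a bound on the compression of the flow, whereas here such a bound is the conclusion. The other ingredients are known: the Riccati equation for the particle velocity gradient \cite{FFS}, the slicing of a kinetic density into monokinetic phases (see \cite{BEH}), the compactness argument for variable density fluids \cite{Lions}, and the modulated energy \cite{GJV,HM}.

\subsection{Notations}
\begin{itemize}
\item Domain: $\T^d=\R^d/\mathbb Z^d$ with $d\in\{2,3\}$. Functions are extended periodically and trajectories are lifted to $\R^d$. The Lebesgue measure of a set $S\subset\T^d$ is $|S|$.
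\item Measures: densities are identified with measures, $X_\#\varphi$ is the push-forward of $\varphi$ by $X$, and $\|\cdot\|_{\TV}$ is the total variation norm, equal to the $L^1$ norm for densities. The quadratic Wasserstein distance is $\mathcal W_2$.
\item Vector fields: $L^2_\sigma$ is the space of divergence-free fields in $L^2(\T^d)$, and $\mathbb P$ is the orthogonal projection onto it. We write $(\nabla u)_{ij}=\partial_ju_i$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm.
\item Constants and limits: $C_d$ depends only on $d$, and $C$ is independent of $\eps$. Both may change between lines. The time $T<\infty$ is arbitrary, $L^p_tL^q_x$ refers to $(0,T)\times\T^d$, and $\eps\to0$ along a sequence.
\end{itemize}

\section{Preliminaries}

\subsection{The Vlasov--Navier--Stokes System}
The unknowns are the particle distribution $f^\eps(t,x,v)\ge0$ on $\T^d\times\R^d$ and the fluid velocity $u^\eps(t,x)$:
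\begin{equation}\label{e:VNS}
\begin{split}
&\partial_tf^\eps+v\cdot\nabla_xf^\eps+\frac1\eps\nabla_v\cdot\big((u^\eps-v)f^\eps\big)=0,\\
&\partial_tu^\eps+\nabla\cdot(u^\eps\otimes u^\eps)-\Delta u^\eps+\nabla p^\eps=\frac{\gamma_\eps}{\eps}\int(v-u^\eps)f^\eps\de v,\qquad\nabla\cdot u^\eps=0.
\end{split}
\end{equation}
Here $f^\eps$ has mass one, and $\gamma_\eps>0$ is the ratio of particle mass to fluid mass. We set
\[
\rho^\eps=\int f^\eps\de v,\qquad m^\eps=u^\eps+\gamma_\eps\int vf^\eps\de v,\qquad\Pi^\eps=\gamma_\eps\int v\otimes v\,f^\eps\de v.
\]
The energy and the accumulated friction dissipation are
\[
E^\eps(t)=\frac12\|u^\eps_t\|_{L^2}^2+\frac{\gamma_\eps}2\iint|v|^2f^\eps_t\de x\de v,\qquad
D^\eps(t)=\frac{\gamma_\eps}\eps\int_0^t\!\iint|u^\eps-v|^2f^\eps\de x\de v\de s.
\]
A \emph{weak solution} is a distributional solution of the Cauchy problem such that $f^\eps\in L^\infty_t(L^1\cap L^\infty)$, the velocity $u^\eps\in L^2_tH^1_x$ is weakly continuous in $L^2_\sigma$, and
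\begin{equation}\label{e:energy}
E^\eps(t)+\int_0^t\|\nabla u^\eps\|_{L^2}^2\de s+D^\eps(t)\le E^\eps(0)
\end{equation}
for almost every $t$. By lower semicontinuity, \eqref{e:energy} then holds for every $t$. Such solutions exist globally for the data considered below \cite{BDGM,HMMM}.

If $\gamma_\eps\to\gamma$, the expected limit is
\begin{equation}\label{e:INS}
\begin{split}
&\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad\nabla\cdot u=0,\\
&\partial_t\big((1+\gamma\rho)u\big)+\nabla\cdot\big((1+\gamma\rho)u\otimes u\big)-\Delta u+\nabla p=0.
\end{split}
\end{equation}
This is the transport--Navier--Stokes system when $\gamma=0$, and the inhomogeneous Navier--Stokes system when $\gamma>0$.

\subsection{Characteristics}\label{s:char}
Let $\mathsf M$ be the Hardy--Littlewood maximal operator, which is bounded on $L^2(\T^d)$. If $h\in H^1(\T^d)$ equals the limit of its ball averages at both $x$ and $y$, then
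\begin{equation}\label{e:hajlasz}
|h(x)-h(y)|\le C_d\big(\mathsf M|\nabla h|(x)+\mathsf M|\nabla h|(y)\big)|x-y|;
\end{equation}
see \cite{Hajlasz,CDL}. Given a divergence-free $u\in L^2_tH^1_x$, fix Borel representatives of $u$ and $\nabla u$. Put $G=C_d\mathsf M|\nabla u|+|\nabla u|$ at those $(t,x)$ for which $u_t\in H^1$, the value $u_t(x)$ is the limit of the ball averages, and $\tr\nabla u_t(x)=0$. Put $G=\infty$ on the remaining null set. Then, for all $t$ and all $x\ne y$,
\begin{equation}\label{e:G}
|u_t(x)-u_t(y)|\le\big(G_t(x)+G_t(y)\big)|x-y|,\qquad|\nabla u|\le G,\qquad\|G\|_{L^2_{t,x}}\le C_d\|\nabla u\|_{L^2_{t,x}}.
\end{equation}
We call an absolutely continuous solution of
\begin{equation}\label{e:ODE}
\dot X_t=V_t,\qquad\eps\dot V_t=u_t(X_t)-V_t
\end{equation}
\emph{admissible} if $\int_0^TG_t(X_t)^2\de t<\infty$.

We use two consequences of the DiPerna--Lions theory \cite{DL}.

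First, for $u$ as above and $\varphi\in L^\infty(\T^d)$, the equation $\partial_t\varphi_t+\nabla\cdot(u\varphi_t)=0$ has a unique bounded weak solution $\cT_t\varphi$ with datum $\varphi$. It is continuous in $t$ with values in $L^2$, and all its $L^p$ norms are constant in time.

Second, suppose also that $u\in L^\infty_tL^2_x$. The phase space field $(v,(u-v)/\eps)$ is locally Sobolev and has divergence $-d/\eps$. Its quotient by $1+|v|$ lies in $L^1+L^\infty$, because $u\in L^d_{t,x}$. It therefore has an almost everywhere defined flow, which multiplies volumes by $e^{-dt/\eps}$. Every bounded weak solution of the Vlasov equation is the push-forward of its datum by this flow.

Almost every trajectory of this flow is admissible. Indeed, each trajectory has bounded velocity, and for each $r$ the integral of $\int_0^TG_t(X_t)^2\one_{|V_t|\le r}\de t$ over all initial points is at most $C_de^{dT/\eps}r^d\|G\|^2_{L^2_{t,x}}<\infty$.

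\section{Main Results}

Our first result concerns particles in a given fluid. It does not use the Navier--Stokes equations.

\begin{theorem}\label{t:TV}
Let $u\in L^2_tH^1_x$ be divergence-free, and let $w:\T^d\to\R^d$ be $L$-Lipschitz with $\eps L\le1/8$. For almost every $x\in\T^d$, let $(X_t(x),V_t(x))$ be an admissible solution of \eqref{e:ODE} starting at $(x,w(x))$, chosen measurably in $x$. Then there is a set $S\subset\T^d$ on which every $X_t$, $0\le t\le T$, is injective, and
\begin{equation}\label{e:good}
|\T^d\setminus S|\le C_d\,\eps\|\nabla u\|^2_{L^2_{t,x}},\qquad(X_t)_\#\one_S\le e^d.
\end{equation}
Moreover,
\begin{equation}\label{e:TV}
\sup_{0\le t\le T}\|(X_t)_\#1-1\|_{\TV}\le C_d\,\eps\big(L+\|\nabla u\|^2_{L^2_{t,x}}\big).
\end{equation}
\end{theorem}

For the coupled system we consider the following initial data.

\begin{assumption}\label{a:data}
We have $u^\eps_0\to u_0$ in $L^2_\sigma$, and
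\[
f^\eps_0(x,v)=\theta_\eps^{-d}\,g\Big(x,\frac{v-w(x)}{\theta_\eps}\Big).
\]
Here $\theta_\eps>0$, the field $w$ is $L$-Lipschitz, and $g$ is a bounded probability density on $\T^d\times\R^d$ with
\[
\iint|\xi|^2g\de x\de\xi<\infty,\qquad N:=\int\|g(\cdot,\xi)\|_{L^\infty}\de\xi<\infty.
\]
\end{assumption}

The parameters may follow any scaling of the following kind.

\begin{assumption}\label{a:scaling}
As $\eps\to0$, we have $\gamma_\eps\to\gamma\in[0,\infty)$, $\sqrt{\gamma_\eps}\,\theta_\eps\to\vartheta\in[0,\infty)$ and $\eps\theta_\eps\to0$.
\end{assumption}

\begin{remark}
The choice $w=0$, $\theta_\eps=1$ gives a fixed datum $f_0=g$. With this choice, $\gamma_\eps=\eps$ and $\gamma_\eps=1$ are the light and the fine particle regimes of \cite{HM}. After rescaling $v$, the light and fast regime is $\gamma_\eps=\eps$, $\theta_\eps=\eps^{-\alpha}$ with $0<\alpha\le1/2$. The choice $w=u_0$, $\theta_\eps\to0$ gives well-prepared data.
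\end{remark}

We write $\overline E=\sup_\eps E^\eps(0)<\infty$, and define
\[
\rho_0=\int g\de\xi,\qquad W_0(x,\xi)=\sqrt\gamma\,w(x)+\vartheta\xi,\qquad m_0=u_0+\sqrt\gamma\int W_0\,g\de\xi.
\]
Thus $\rho_0\le N$, and $m_0\in L^2$ is the limit of the initial momentum $m_0^\eps$. Fluid and particles exchange momentum during an initial layer. The initial velocity of the limit system is therefore the unique $u_*\in L^2_\sigma$ such that
\begin{equation}\label{e:ustar}
\mathbb P\big((1+\gamma\rho_0)u_*\big)=\mathbb Pm_0.
\end{equation}
Its energy is $E_*=\frac12\int(1+\gamma\rho_0)|u_*|^2\de x$. When $\gamma=0$ we have $u_*=u_0$.

In the next three theorems, $(f^\eps,u^\eps)$ is any sequence of weak solutions with these data. Convergence to $(\rho,u)$ means that
\begin{equation}\label{e:conv}
\|u^\eps-u\|_{L^2_{t,x}}+\sup_{0\le t\le T}\|\rho^\eps_t-\rho_t\|_{L^1}+\int_0^T\!\!\iint\min\{1,|v-u|\}f^\eps\de x\de v\de t\longrightarrow0.
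\end{equation}

\begin{theorem}[Light particles]\label{t:light}
Under Assumptions~\ref{a:data} and~\ref{a:scaling} with $\gamma=0$, a subsequence satisfies \eqref{e:conv}. The limit $u\in L^\infty_tL^2_x\cap L^2_tH^1_x$ is a weak solution of the Navier--Stokes equations with datum $u_0$, and satisfies Leray's inequality
\[
\frac12\|u_t\|_{L^2}^2+\int_0^t\|\nabla u\|_{L^2}^2\de s\le\frac12\|u_0\|_{L^2}^2\qquad\text{for a.e. }t.
\]
The limit $\rho$ is the unique bounded solution of $\partial_t\rho+\nabla\cdot(\rho u)=0$ with datum $\rho_0$.
\end{theorem}

For fine particles, we measure the distance to a velocity field $\bar u$ by the modulated energy
\[
\cH^\eps(t)=\frac12\|u^\eps_t-\bar u_t\|^2_{L^2}+\frac{\gamma_\eps}2\iint|v-\bar u_t|^2f^\eps_t\de x\de v.
\]

\begin{theorem}[Fine particles]\label{t:fine}
Let Assumptions~\ref{a:data} and~\ref{a:scaling} hold with $\gamma>0$. Suppose that \eqref{e:INS} has a solution $(\bar\rho,\bar u)$ with datum $(\rho_0,u_*)$, with $\bar\rho$ bounded and $\bar u\in C^2([0,T]\times\T^d)$. Then the whole sequence converges to $(\bar\rho,\bar u)$ in the sense of \eqref{e:conv}, and for every $t_0\in(0,T)$,
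\begin{equation}\label{e:fine}
\sup_{t_0\le t\le T}\cH^\eps(t)+\|\nabla(u^\eps-\bar u)\|^2_{L^2_{t,x}}\longrightarrow0.
\end{equation}
Moreover, for small $\eps$,
\begin{equation}\label{e:rate}
\sup_{0\le t\le T}\big(\cH^\eps(t)+\mathcal W_2(\rho^\eps_t,\bar\rho_t)^2\big)+\|\nabla(u^\eps-\bar u)\|^2_{L^2_{t,x}}\le C\big(\cH^\eps(0)+\eps+|\gamma_\eps-\gamma|^2\big),
\end{equation}
where $C$ depends only on $d,T,\gamma,N,\overline E$ and $\|\bar u\|_{C^2}$.
\end{theorem}

\begin{remark}
If $\rho_0$ and $m_0$ are smooth, then so is $u_*$, by elliptic regularity. The system \eqref{e:INS} then has a smooth solution on a maximal time interval, which is $[0,\infty)$ when $d=2$ \cite{LS,Danchin}. So Theorem~\ref{t:fine} applies for every $T$ when $d=2$, and for every $T$ before the first singularity of the limit system when $d=3$.
\end{remark}

The last theorem describes what holds for every $\gamma\ge0$ with no regularity assumption on the limit. Theorem~\ref{t:light} is its special case $\gamma=0$.

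\begin{theorem}\label{t:general}
Under Assumptions~\ref{a:data} and~\ref{a:scaling}, a subsequence satisfies \eqref{e:conv}, where $u\in L^\infty_tL^2_x\cap L^2_tH^1_x$ is divergence-free and $\rho_t=\cT_t\rho_0$. There are measures $R_t$ on $\T^d$, with values in the positive semidefinite matrices, such that
\begin{equation}\label{e:defect}
\partial_t\big((1+\gamma\rho)u\big)+\nabla\cdot\big((1+\gamma\rho)u\otimes u\big)-\Delta u+\nabla p=-\nabla\cdot R
\end{equation}
holds weakly with initial momentum $(1+\gamma\rho_0)u_*$. For almost every $t$,
\begin{equation}\label{e:limenergy}
\frac12\int(1+\gamma\rho_t)|u_t|^2\de x+\frac12\tr R_t(\T^d)+\int_0^t\|\nabla u\|^2_{L^2}\de s\le E_*.
\end{equation}
The defect force satisfies
\begin{equation}\label{e:divR}
\int_0^T\|\nabla\cdot R_t\|_{\TV}^2\de t\le C_d\,\gamma N\overline E^2,
\end{equation}
and it vanishes if the functions $|\nabla u^\eps|^2$ are uniformly integrable on $(0,T)\times\T^d$.
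\end{theorem}

\subsection{Proof Outline}
For Theorem~\ref{t:TV}, we attach to each particle the quantity
\[
A_t(x)=\eps\int_0^tG_s(X_s(x))^2\de s,
\]
and let $S_t=\{A_t\le c_0\}$ with $c_0=1/256$. Any two particles of $S_t$ satisfy $|V(x)-V(y)|\le|X(x)-X(y)|/(4\eps)$ up to time $t$. Hence the effective field $\widetilde u_t=V_t\circ X_t^{-1}$ is well defined on $X_t(S_t)$. Its gradient $\sigma$ along a trajectory solves a Riccati equation, whose trace is
\[
\eps\frac{\rm d}{{\rm d}t}\tr\sigma+\tr\sigma=-\eps\tr(\sigma^2).
\]
The fluid gradient has dropped out by incompressibility. This gives $\int_0^t|\tr\sigma|\de s\le C_d(\eps L+A_t)$, which is the bound on \eqref{e:HHL} along one characteristic. In particular $(X_t)_\#\one_{S_t}\le e^d$. The argument then closes without Gr\"onwall's inequality:
\[
\int_{\T^d}\min\{A_T,c_0\}\de x=\eps\int_0^T\!\!\int_{S_t}G_t(X_t)^2\de x\de t\le e^d\eps\|G\|_{L^2_{t,x}}^2.
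\]
The details are in Appendix~\ref{s:TV}.

For the coupled system we apply this estimate to each value of $\xi$. The particles split into a good part, which has bounded density, and a bad part of mass $\mathcal O(\eps)$. The good density converges strongly because its Jacobian tends to one (Appendix~\ref{s:density}). This lets us compute the energy lost in the initial layer (Appendix~\ref{s:layer}). By the Cauchy--Schwarz inequality, the force exerted by the bad part is bounded in $L^2_tL^1_x$ by
\[
\Big(\frac{\gamma_\eps}\eps\times\text{bad mass}\times D^\eps(T)\Big)^{1/2}=\mathcal O(\sqrt{\gamma_\eps}).
\]
So the order $\eps$ in \eqref{e:good} exactly compensates for the singular friction. This yields Theorem~\ref{t:general} (Appendix~\ref{s:limit}). The same splitting closes the modulated energy estimate and yields Theorem~\ref{t:fine} (Appendix~\ref{s:modulated}).

\section{A Test Case}
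We check on a cellular flow that the order $\eps$ in \eqref{e:TV} is attained. On $\T^2$, take $T=1$ and
\[
u=w=(\sin2\pi x_2,\ \sin2\pi x_1),\qquad\tr\big((\nabla u)^2\big)=8\pi^2\cos2\pi x_1\cos2\pi x_2.
\]
Here $G$ is bounded, so for small $\eps$ we have $S_T=\T^2$, and $X_t$ is a diffeomorphism. The velocity $V$ is bounded, and so is $\sigma$ by \eqref{e:sigma}. The Riccati equation \eqref{e:riccati} then gives $\sigma_t=\nabla u(X_t)+\mathcal O(\eps)$. Integrating its trace, we find that $J_t=\det\nabla X_t$ satisfies
\[
\log J_t(x)=-8\pi^2\eps t\cos2\pi x_1\cos2\pi x_2+\mathcal O(\eps t^2+\eps^2).
\]
Therefore
\[
\|(X_t)_\#1-1\|_{\TV}=\int|1-J_t|\de x=32\,\eps t+\mathcal O(\eps t^2+\eps^2).
\]
For comparison, $\eps\int_0^t\|\nabla u\|_{L^2}^2\de s=4\pi^2\eps t$.

\section{Conclusion}
The clustering of inertial particles, measured in total variation, is bounded by the relaxation time multiplied by the viscous dissipation, up to a term from the initial velocity. This estimate replaces the Lipschitz bounds previously used for high friction limits. It gives the light particle limit for Leray solutions, and the fine particle limit on the whole lifespan of a smooth limit solution. One question remains open. For fine particles without a smooth limit solution, in particular after a possible singularity in three dimensions, we have not shown that the force $\nabla\cdot R$ always vanishes. By Theorem~\ref{t:general}, it can be nonzero only if the viscous dissipation concentrates.

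\appendix

\section{Total Variation Estimates along Inertial Trajectories}\label{s:TV}

This section proves Theorem~\ref{t:TV}. We begin with an elementary estimate, which will be applied both to differences of trajectories and to their derivatives.

\begin{lemma}\label{l:cone}
Let $z\in W^{2,1}(0,t;\R^d)$ satisfy $|\eps\ddot z+\dot z|\le\Gamma|z|$ almost everywhere, with $z_0\ne0$ and $|\dot z_0|\le L|z_0|$. Suppose that $\eps L\le1/8$ and $\eps\int_0^t\Gamma^2\de s\le1/64$. Then $z$ does not vanish on $[0,t]$, and
\begin{equation}\label{e:cone}
\frac{|\dot z_s|}{|z_s|}\le Le^{-s/(2\eps)}+\frac1\eps\int_0^se^{-(s-r)/(2\eps)}\Gamma_r\de r\le\frac1{4\eps},\qquad0\le s\le t.
\end{equation}
In particular, $e^{-s/(4\eps)}|z_0|\le|z_s|\le e^{s/(4\eps)}|z_0|$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the middle expression in \eqref{e:cone} is at most
\[
L+\frac1\eps\Big(\eps\int_0^t\Gamma^2\de r\Big)^{1/2}\le\frac1{4\eps}.
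\]
Consider the maximal interval starting at $0$ on which $z\neq0$ and $k:=|\dot z|/|z|<1/(2\eps)$. Almost everywhere on this interval,
\[
\dot k\le\frac{\Gamma-k}\eps+k^2\le\frac\Gamma\eps-\frac k{2\eps}.
\]
Integration gives \eqref{e:cone} there. Thus $k\le1/(4\eps)$ and $|z_s|\ge e^{-s/(4\eps)}|z_0|$ on the interval. By continuity, the interval is all of $[0,t]$.
\end{proof}

Recall that $A_t(x)=\eps\int_0^tG_s(X_s(x))^2\de s$ and $S_t=\{A_t\le c_0\}$, where $c_0=1/256$. We remove from $S_t$ the null set on which no admissible trajectory is given. We also regard $S_t$ as a periodic subset of $\R^d$, with $X_s(x+n)=X_s(x)+n$ for $n\in\mathbb Z^d$.

\begin{proposition}\label{p:jacobian}
For each $t\le T$, the map $X_t:S_t\to\T^d$ is injective. There is a positive function $J_t$ on $S_t$ such that
\begin{equation}\label{e:jacobian}
(X_t)_\#(J_t\one_{S_t})=\one_{X_t(S_t)},\qquad|\log J_t|\le d(2\eps L+8A_t)\le d\quad\text{a.e. on }S_t.
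\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: trajectories do not cross.} Let $x\ne y$ be points of $S_t\subset\R^d$. Put
\[
z_s=X_s(x)-X_s(y),\qquad\Gamma_s=G_s(X_s(x))+G_s(X_s(y)).
\]
By \eqref{e:G} and \eqref{e:ODE} we have $|\eps\ddot z+\dot z|\le\Gamma|z|$. Also $\eps\int_0^t\Gamma^2\de s\le4c_0=1/64$. Lemma~\ref{l:cone} shows that every $X_s$, $s\le t$, is bi-Lipschitz on $S_t$ with constant $e^{t/(4\eps)}$. Since $X_s$ commutes with integer translations, it is also injective as a map on the torus.

\emph{Step 2: the linearized equation.} For $x\in S_t$, let $U(x)$ be the function $s\mapsto u_s(X_s(x))$. Averaging \eqref{e:G} in $y$ gives $|u_s|\le\|u_s\|_{L^1}+C_d(G_s+\|G_s\|_{L^1})$, so $U(x)\in L^2(0,t;\R^d)$. By Step 1,
\[
\|U(x)-U(y)\|_{L^2(0,t)}\le\|\Gamma\|_{L^2(0,t)}\sup_{s\le t}|z_s|\le\eps^{-1/2}e^{t/(4\eps)}|x-y|.
\]
By Kirszbraun's theorem, $U$ extends to a Lipschitz map $\widetilde U:\R^d\to L^2(0,t;\R^d)$. A Lipschitz map into a Hilbert space is differentiable almost everywhere, and its derivative is also its weak derivative. In particular, as a function of $(s,x)$, the map $\widetilde U$ lies in $L^2(0,t;H^1_{\rm loc})$.

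Define $\widetilde X_s(x)$ for all $x$ by the linear equation
\[
\eps\partial_s^2\widetilde X+\partial_s\widetilde X=\widetilde U(x),\qquad\widetilde X_0=x,\qquad\partial_s\widetilde X_0=w(x).
\]
Then $\widetilde X_s$ is Lipschitz and agrees with $X_s$ on $S_t$. At each point where $\widetilde U$ and $w$ are differentiable, $P_s=\nabla\widetilde X_s(x)$ exists for all $s\le t$ and solves $\eps\ddot P+\dot P=\nabla\widetilde U(x)$.

We now identify $\nabla\widetilde U$ on $S_t$. Fix $s$ outside a null set, and let $n\in\mathbb N$. By \eqref{e:G}, the field $u_s$ agrees on $K_n=\{G_s\le n\}$ with a Lipschitz field $u^{(n)}$, and $\nabla u^{(n)}=\nabla u_s$ almost everywhere on $K_n$. On $S_t\cap X_s^{-1}(K_n)$ we have $\widetilde U_s=u^{(n)}\circ\widetilde X_s$ almost everywhere. The gradients of these two Sobolev functions therefore agree almost everywhere on that set.

By Step 1, the preimage in $S_t$ of a null set under $X_s$ is null. Hence the classical chain rule applies to $u^{(n)}\circ\widetilde X_s$ almost everywhere on $S_t$, and the sets $X_s^{-1}(K_n)$ cover almost all of $S_t$. It follows that $\nabla\widetilde U_s=\nabla u_s(X_s)P_s$ almost everywhere on $S_t$. By Fubini's theorem, for almost every $x\in S_t$,
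\begin{equation}\label{e:linearized}
\eps\ddot P+\dot P=\nabla u_s(X_s)P\quad\text{for a.e. }s\le t,\qquad P_0=I,\qquad\dot P_0=\nabla w(x).
\end{equation}

\emph{Step 3: the divergence of the effective field.} Fix such an $x$. Apply Lemma~\ref{l:cone} to $z=P\zeta$ for each $\zeta\in\R^d\setminus\{0\}$, with $\Gamma_s=G_s(X_s)$. We find that $P_s$ is invertible, and that $\sigma=\dot PP^{-1}$ satisfies
\begin{equation}\label{e:sigma}
\|\sigma_s\|_{\rm op}\le Le^{-s/(2\eps)}+\frac1\eps\int_0^se^{-(s-r)/(2\eps)}G_r(X_r)\de r.
\end{equation}
The convolution kernel has $L^1$ norm at most $2$. Young's inequality therefore gives
\[
\eps\int_0^t\|\sigma_s\|^2_{\rm op}\de s\le2\eps^2L^2+8A_t.
\]
By \eqref{e:linearized},
\begin{equation}\label{e:riccati}
\eps\dot\sigma+\sigma=\nabla u_s(X_s)-\eps\sigma^2.
\end{equation}
For almost every $s$ we have $G_s(X_s)<\infty$, and hence $\tr\nabla u_s(X_s)=0$. Thus
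\[
\tr\sigma_s=e^{-s/\eps}\tr\nabla w(x)-\int_0^se^{-(s-r)/\eps}\tr(\sigma_r^2)\de r.
\]
Put $J_t=\det P_t$. By Liouville's formula,
\[
|\log J_t|\le\int_0^t|\tr\sigma_s|\de s\le d\eps L+d\eps\int_0^t\|\sigma_s\|_{\rm op}^2\de s\le d(2\eps L+8A_t).
\]
The last expression is at most $d$, since $\eps L\le1/8$ and $A_t\le1/256$. Finally, the identity in \eqref{e:jacobian} is the area formula for the Lipschitz map $\widetilde X_t$, which is injective on $S_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:TV}]
Proposition~\ref{p:jacobian} gives
\begin{equation}\label{e:compression}
(X_t)_\#\one_{S_t}\le e^d,\qquad0\le t\le T.
\end{equation}
By admissibility, $t\mapsto A_t(x)$ is absolutely continuous for almost every $x$. Hence
\begin{equation}\label{e:stop}
\min\{A_T,c_0\}=\eps\int_0^T\one_{S_t}G_t(X_t)^2\de t.
\end{equation}
Integrating in $x$, and using \eqref{e:compression} and \eqref{e:G}, we obtain
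\begin{equation}\label{e:closure}
\int_{\T^d}\min\{A_T,c_0\}\de x\le C_d\,\eps\|\nabla u\|^2_{L^2_{t,x}}.
\end{equation}
Take $S=S_T$, which is contained in every $S_t$. The integrand equals $c_0$ outside $S$, so \eqref{e:good} follows. On $S$ the integrand equals $A_T\ge A_t$, so \eqref{e:jacobian} and \eqref{e:closure} also give
\begin{equation}\label{e:Jclose}
\int_S\big(|J_t-1|+|J_t^{-1}-1|\big)\de x\le C_d\,\eps\big(L+\|\nabla u\|^2_{L^2_{t,x}}\big).
\end{equation}
Since $(X_t)_\#(J_t\one_S)=\one_{X_t(S)}$, and push-forward does not increase total variation,
\[
\|(X_t)_\#1-1\|_{\TV}\le\|1-J_t\one_S\|_{L^1}+\Big(1-\int_SJ_t\de x\Big)\le2|\T^d\setminus S|+2\int_S|J_t-1|\de x.
\]
This proves \eqref{e:TV}.
\end{proof}

\section{Estimates on the Particle Density}\label{s:density}

From now on, Assumptions~\ref{a:data} and~\ref{a:scaling} hold, and $\eps L\le1/8$. We label particles by $(x,\xi)$ and put $\mu=g\de x\de\xi$. Let $(X_t,V_t)(x,\xi)$ be the trajectory in the field $u^\eps$ that starts at $(x,w(x)+\theta_\eps\xi)$. We omit its dependence on $\eps$ from the notation. By Section~\ref{s:char}, $f^\eps_t=(X_t,V_t)_\#\mu$. The energy inequality gives
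\begin{equation}\label{e:lagenergy}
\gamma_\eps\int|V_t|^2\de\mu\le2\overline E,\qquad
\gamma_\eps\int_0^t\!\!\int|V-u^\eps(X)|^2\de\mu\de s=\eps D^\eps(t)\le\eps\overline E.
\end{equation}

Tested against a field $\varphi$, the drag force in \eqref{e:VNS} equals $-\gamma_\eps\int\dot V\cdot\varphi(X)\de\mu$. Integrating by parts in time, we obtain for every divergence-free $\varphi\in C^1([0,T]\times\T^d)$
\begin{equation}\label{e:momentum}
\int m^\eps_t\cdot\varphi_t\de x-\int m^\eps_0\cdot\varphi_0\de x=\int_0^t\!\!\int\Big(m^\eps\cdot\partial_s\varphi+\big(u^\eps\otimes u^\eps+\Pi^\eps-\nabla u^\eps\big):\nabla\varphi\Big)\de x\de s.
\end{equation}
In particular, for each smooth divergence-free $\eta(x)$, the functions $t\mapsto\int m_t^\eps\cdot\eta\de x$ are bounded and Lipschitz, uniformly in $\eps$.

Define $G$ and $A_t(x,\xi)$ from $u^\eps$ as before. Let $S=\{(x,\xi):A_T\le c_0\}$, and denote its slices by $S^\xi$. For almost every $\xi$, Appendix~\ref{s:TV} applies to $X_t(\cdot,\xi)$ for all $\eps$ in our sequence. Multiplying \eqref{e:good} by $\|g(\cdot,\xi)\|_{L^\infty}$ and integrating in $\xi$, we get
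\begin{equation}\label{e:split}
\mu(S^c)\le C_dN\overline E\,\eps,\qquad\widetilde\rho^{\,\eps}_t:=(X_t)_\#(\one_S\mu)\le e^dN.
\end{equation}

\begin{lemma}\label{l:density}
Suppose that $u^\eps\rightharpoonup u$ in $L^2_tH^1_x$, and let $\cT_t$ be the transport operator of $u$. For every bounded measurable $\psi(x,\xi)$,
\[
\sup_{0\le t\le T}\Big\|(X_t)_\#(\one_S\psi\mu)-\cT_t\Big(\int\psi g\de\xi\Big)\Big\|_{L^2}\longrightarrow0.
\]
In particular, with $\rho_t=\cT_t\rho_0$, we have $\widetilde\rho^{\,\eps}\to\rho$ in $L^2$ and $\rho^\eps\to\rho$ in $L^1$, uniformly on $[0,T]$.
\end{lemma}

\begin{proof}
Fix $\xi$ outside a null set. Put $\varphi=(\psi g)(\cdot,\xi)$ and $\varphi^\eps_t=X_t(\cdot,\xi)_\#(\one_{S^\xi}\varphi)$. Then $|\varphi^\eps_t|\le e^d\|\varphi\|_{L^\infty}$, and this bound is integrable in $\xi$. By Minkowski's inequality and dominated convergence, it suffices to prove that $\varphi^\eps_t\to\cT_t\varphi$ in $L^2$, uniformly in $t$.

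Solving \eqref{e:ODE} for $V$ gives
\[
\eps|V_t|\le\eps|V_0|+\sqrt\eps\,\|u^\eps(X)\|_{L^2(0,T)}.
\]
By \eqref{e:good}, $u^\eps(X)$ is bounded in $L^2((0,T)\times S^\xi)$. Since $\eps\theta_\eps\to0$, the norm of $\sup_t\eps|V_t|$ in $L^2(S^\xi)$ tends to zero.

The point $Y=X+\eps V$ satisfies $\dot Y=u^\eps(X)$. For smooth $\eta$, integrate the identity
\[
\eta(Y_t)-\eta(Y_0)=\int_0^t\nabla\eta(Y_s)\cdot u_s^\eps(X_s)\de s
\]
against $\varphi$ over $S^\xi$, and then replace $Y$ by $X$. Since $|\T^d\setminus S^\xi|\to0$, we obtain
\begin{equation}\label{e:weaktransport}
\int\eta\varphi^\eps_t\de x=\int\eta\varphi\de x+\int_0^t\!\!\int\nabla\eta\cdot u^\eps\varphi^\eps\de x\de s+o(1),
\end{equation}
uniformly in $t$.

The time integral in \eqref{e:weaktransport} is uniformly Lipschitz in $t$. Apply the Arzel\`a--Ascoli theorem to each Fourier coefficient. Since $\varphi^\eps$ is bounded, every subsequence has a further subsequence that converges in $H^{-1}$, uniformly in $t$. Together with $u^\eps\rightharpoonup u$ in $L^2_tH^1_x$, this lets us pass to the limit in \eqref{e:weaktransport}. The limit is a bounded weak solution of the continuity equation, so it equals $\cT_t\varphi$. Hence $\varphi^\eps_t\rightharpoonup\cT_t\varphi$ in $L^2$, uniformly in $t$, along the whole sequence.

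By injectivity and \eqref{e:Jclose}, uniformly in $t$,
\[
\|\varphi^\eps_t\|_{L^2}^2=\int_{S^\xi}\frac{\varphi^2}{J_t}\de x\longrightarrow\|\varphi\|^2_{L^2}=\|\cT_t\varphi\|^2_{L^2}.
\]
The set $\{\cT_t\varphi:t\le T\}$ is compact in $L^2$, so also $\langle\varphi^\eps_t-\cT_t\varphi,\cT_t\varphi\rangle\to0$ uniformly. Expanding $\|\varphi_t^\eps-\cT_t\varphi\|^2_{L^2}$ gives the strong convergence.

The last assertion follows by taking $\psi=1$, since $\|\rho^\eps_t-\widetilde\rho^{\,\eps}_t\|_{L^1}=\mu(S^c)\to0$.
\end{proof}

\section{The Initial Layer}\label{s:layer}

We have $\sqrt{\gamma_\eps}V_0\to W_0$ in $L^2(\mu)$. Therefore
\[
E^\eps(0)\longrightarrow E_0:=\frac12\|u_0\|^2_{L^2}+\frac12\|W_0\|^2_{L^2(\mu)}.
\]
Define $B:L^2_\sigma\to L^2(\mu)$ by $(BU)(x,\xi)=\sqrt\gamma\,U(x)$. This operator is bounded because $\rho_0\le N$. In terms of $B$, the definitions of $u_*$ and $E_*$ read
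\begin{equation}\label{e:B}
(I+B^*B)u_*=u_0+B^*W_0,\qquad E_*=\frac12\|u_*\|_{L^2}^2+\frac12\|Bu_*\|_{L^2(\mu)}^2.
\end{equation}
The next lemma says that friction removes the excess energy immediately.

\begin{lemma}\label{l:layer}
For every $t_0\in(0,T]$, we have $\liminf_{\eps\to0}D^\eps(t_0)\ge E_0-E_*$.
\end{lemma}

\begin{proof}
Pass to a subsequence that attains the lower limit and along which $u^\eps$ converges weakly in $L^2_tH^1_x$. Fix $K>0$. For $0\le\tau\le K$, set
\[
U^\eps(\tau)=u^\eps_{\eps\tau},\qquad W^\eps(\tau)=\one_S\sqrt{\gamma_\eps}\,V_{\eps\tau}.
\]
Once $K\eps\le t_0$, we have
\begin{equation}\label{e:rescaled}
\partial_\tau W^\eps=\sqrt{\gamma_\eps}\,\one_SU^\eps(\tau,X_{\eps\tau})-W^\eps,\qquad\int_0^K\|\partial_\tau W^\eps\|^2_{L^2(\mu)}\de\tau\le D^\eps(t_0).
\end{equation}
Along a further subsequence, $U^\eps\rightharpoonup U$ in $L^2(0,K;L^2_\sigma)$ and $W^\eps\rightharpoonup W$ in $H^1(0,K;L^2(\mu))$. Since $\mu(S^c)\to0$, we have $W(0)=W_0$.

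By \eqref{e:split}, the function $\one_SU^\eps(\tau,X_{\eps\tau})$ is bounded in $L^2(0,K;L^2(\mu))$. For bounded $\psi$,
\[
\int_SU^\eps(\tau,X_{\eps\tau})\psi\de\mu=\int U^\eps(\tau)\,(X_{\eps\tau})_\#(\one_S\psi\mu)\de x.
\]
By Lemma~\ref{l:density} and the continuity of $\cT_t$ at $t=0$, the last factor converges to $\int\psi g\de\xi$ in $L^2$, uniformly for $\tau\le K$. Hence $\one_SU^\eps(\tau,X_{\eps\tau})$ converges weakly to $U(\tau,x)$. Passing to the limit in \eqref{e:rescaled} gives $\partial_\tau W=BU-W$.

Next let $\eta$ be smooth and divergence-free. By \eqref{e:momentum}, $\int(m^\eps_{\eps\tau}-m^\eps_0)\cdot\eta\de x\to0$ uniformly for $\tau\le K$. By \eqref{e:lagenergy} and \eqref{e:split},
\begin{equation}\label{e:badmomentum}
\sup_{t\le T}\gamma_\eps\int_{S^c}|V_t|\de\mu\le\big(2\gamma_\eps\overline E\,\mu(S^c)\big)^{1/2}\longrightarrow0.
\end{equation}
Also $\gamma_\eps\int|V_{\eps\tau}||X_{\eps\tau}-x|\de\mu\le2\overline EK\eps$. Therefore
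\[
\int m^\eps_{\eps\tau}\cdot\eta\de x=\int U^\eps(\tau)\cdot\eta\de x+\sqrt{\gamma_\eps}\int W^\eps(\tau)\cdot\eta(x)\de\mu+o(1).
\]
We conclude that the limit solves the linear system
\begin{equation}\label{e:layer}
\partial_\tau W=BU-W,\qquad U+B^*W=u_0+B^*W_0,\qquad W(0)=W_0.
\end{equation}

This system has a unique solution, which is defined for all $\tau\ge0$. The function $Z=\partial_\tau W$ satisfies $\partial_\tau Z=-(I+BB^*)Z$, so it decays exponentially. By \eqref{e:B}, it follows that $(U,W)\to(u_*,Bu_*)$ as $\tau\to\infty$. Moreover,
\[
\frac12\frac{\rm d}{{\rm d}\tau}\big(\|U\|^2+\|W\|^2\big)=-\langle BU,Z\rangle+\langle W,Z\rangle=-\|Z\|^2.
\]
Thus $\int_0^\infty\|Z\|^2\de\tau=E_0-E_*$. Weak lower semicontinuity in \eqref{e:rescaled} gives $\liminf D^\eps(t_0)\ge\int_0^K\|Z\|^2\de\tau$. Letting $K\to\infty$ finishes the proof.
\end{proof}

\section{Passage to the Limit}\label{s:limit}

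\begin{proof}[Proof of Theorems~\ref{t:general} and~\ref{t:light}]
Let $R^\eps_t=\gamma_\eps(X_t)_\#(\one_{S^c}V_t\otimes V_t\,\mu)$. By \eqref{e:energy}, we can extract a subsequence along which $u^\eps\rightharpoonup u$ weakly in $L^2_tH^1_x$ and weakly-$*$ in $L^\infty_tL^2_x$. We may also assume that $R^\eps\rightharpoonup R$ weakly-$*$ in the dual of $L^1(0,T;C(\T^d))$. Each $R_t$ is positive semidefinite. Lemma~\ref{l:density} gives the convergence of $\rho^\eps$ to $\rho_t=\cT_t\rho_0$.

\emph{Step 1: strong convergence of the fluid velocity.} We split the particle momentum over $S$ and $S^c$. By \eqref{e:lagenergy}, \eqref{e:badmomentum} and Lemma~\ref{l:density},
\begin{equation}\label{e:mclose}
m^\eps=(1+\gamma_\eps\widetilde\rho^{\,\eps})u^\eps+o(1)=(1+\gamma\rho)u^\eps+o(1)\quad\text{in }L^2_tL^1_x.
\end{equation}
By \eqref{e:momentum}, each Fourier coefficient of $\mathbb Pm^\eps$ is precompact in $L^2(0,T)$. By \eqref{e:mclose}, the same holds for $\mathbb P((1+\gamma\rho)(u^\eps-u))$. This sequence is bounded in $L^2_{t,x}$ and tends weakly to zero. It therefore tends strongly to zero in $L^2_tH^{-1}_x$. Pairing it with $u^\eps-u$, which is divergence-free and bounded in $L^2_tH^1_x$, gives
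\[
\int_0^T\!\!\int(1+\gamma\rho)|u^\eps-u|^2\de x\de t\longrightarrow0.
\]

\emph{Step 2: the particle velocities.} Let $\|\cdot\|_S$ denote the norm of $L^1((0,T)\times S,{\rm d}t\de\mu)$. For a smooth field $\phi(t,x)$, the difference $z=V-\phi(t,X)$ solves
\[
\eps\dot z+z=(u^\eps-\phi)(X)-\eps(\partial_t\phi+V\cdot\nabla\phi)(X).
\]
By Duhamel's formula and \eqref{e:split},
\[
\|V-\phi(X)\|_S\le\eps\int|V_0|\de\mu+e^dN\|u^\eps-\phi\|_{L^1_{t,x}}+C\eps\|\phi\|_{C^1}(1+\|V\|_S).
\]
The first term on the right tends to zero. Taking $\phi=0$ shows that $\|V\|_S$ is bounded. For general $\phi$ we then get
\[
\limsup_{\eps\to0}\|V-u(X)\|_S\le2e^dN\|u-\phi\|_{L^1_{t,x}},
\]
which can be made arbitrarily small. Since $\mu(S^c)\to0$, this completes the proof of \eqref{e:conv}.

\emph{Step 3: the momentum equation and the energy.} By \eqref{e:lagenergy}, we may replace $\sqrt{\gamma_\eps}V$ by $\sqrt{\gamma_\eps}u^\eps(X)$ on $S$, with an error that tends to zero in $L^2({\rm d}t\de\mu)$. The density $\widetilde\rho^{\,\eps}$ is bounded and converges to $\rho$ in measure. Hence, by Step 1,
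\begin{equation}\label{e:flux}
\Pi^\eps-R^\eps=\gamma_\eps\widetilde\rho^{\,\eps}u^\eps\otimes u^\eps+o(1)\longrightarrow\gamma\rho\,u\otimes u\quad\text{in }L^1_{t,x}.
\end{equation}
We can now pass to the limit in \eqref{e:momentum}, with $t=T$ and $\varphi_T=0$. This gives \eqref{e:defect}, and \eqref{e:ustar} identifies the initial momentum.

For $t\ge t_0>0$, the inequality \eqref{e:energy} and Lemma~\ref{l:layer} give
\[
E^\eps(t)+\int_0^t\|\nabla u^\eps\|^2_{L^2}\de s\le E^\eps(0)-D^\eps(t_0)\le E_*+o(1).
\]
Here $E^\eps=\frac12\int(|u^\eps|^2+\tr\Pi^\eps)\de x$. We integrate against a nonnegative continuous function of $t\in[t_0,T]$, and use \eqref{e:flux} and lower semicontinuity. Since $t_0$ is arbitrary, this gives \eqref{e:limenergy}.

\emph{Step 4: the defect force.} Let $\varphi$ be any smooth field with compact support in $(0,T)\times\T^d$. Integration by parts along trajectories gives
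\[
\int_0^T\!\!\int\nabla\varphi:{\rm d}R^\eps_t\de t=-\gamma_\eps\int_0^T\!\!\int_{S^c}\big(\dot V\cdot\varphi(X)+V\cdot(\partial_t\varphi)(X)\big)\de\mu\de t.
\]
The second term tends to zero by \eqref{e:badmomentum}. For the first, note that $\gamma_\eps\eps\int_0^T\!\int|\dot V|^2\de\mu\de t=D^\eps(T)\le\overline E$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{e:force}
\Big|\int_0^T\!\!\int\nabla\varphi:{\rm d}R_t\de t\Big|\le\limsup_{\eps\to0}\Big(\frac{\gamma_\eps\overline E\,\mu(S^c)}\eps\Big)^{1/2}\|\varphi\|_{L^2_tL^\infty_x}.
\end{equation}
Together with \eqref{e:split}, this proves \eqref{e:divR}. If $\gamma=0$, then $\nabla\cdot R_t=0$ for almost every $t$, and $u_*=u_0$. This proves Theorem~\ref{t:light}.

Finally, suppose that $|\nabla u^\eps|^2$ is uniformly integrable. Put $\nu_t=(X_t)_\#(\one_{S^c\cap\{A_t\le c_0\}}\mu)$. This measure has mass at most $\mu(S^c)$, and by \eqref{e:compression} its density is at most $e^dN$. Splitting $|\nabla u^\eps|$ at a height $\lambda$, we have $G\le C_d\lambda+G'$ almost everywhere, where
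\[
\|G'\|_{L^2_{t,x}}\le C_d\big\|\nabla u^\eps\one_{|\nabla u^\eps|>\lambda}\big\|_{L^2_{t,x}}.
\]
Integrating \eqref{e:stop} over $S^c$, we obtain
\[
\frac{c_0\,\mu(S^c)}\eps=\int_0^T\!\!\int G^2\nu_t\de x\de t\le C_d\lambda^2T\mu(S^c)+C_dN\big\|\nabla u^\eps\one_{|\nabla u^\eps|>\lambda}\big\|^2_{L^2_{t,x}}.
\]
Let $\eps\to0$ and then $\lambda\to\infty$. This shows that $\mu(S^c)=o(\eps)$, so $\nabla\cdot R=0$ by \eqref{e:force}.
\end{proof}

\section{Modulated Energy Estimate}\label{s:modulated}

\begin{proof}[Proof of Theorem~\ref{t:fine}]
Take $\eps$ small enough that $\gamma/2\le\gamma_\eps\le2\gamma$. Let $\bar X_t(x)$ be the flow of $\bar u$, so that $\bar\rho_t=(\bar X_t)_\#\mu\le N$. Put
\[
a=\partial_t\bar u+\bar u\cdot\nabla\bar u,\qquad\delta u=u^\eps-\bar u,\qquad\delta V=V-\bar u(X),\qquad Q(t)=\|X_t-\bar X_t\|_{L^2(\mu)}.
\]
Then $a\in C^1$ and $(1+\gamma\bar\rho)a=\Delta\bar u-\nabla\bar p$. Also $\mathcal W_2(\rho^\eps_t,\bar\rho_t)\le Q(t)$. The time derivative of $X-\bar X$ is $\delta V+\bar u(X)-\bar u(\bar X)$, so
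\begin{equation}\label{e:Q}
Q(t)^2\le C\int_0^t(Q^2+\cH^\eps)\de s.
\end{equation}

\emph{Step 1: the modulated energy inequality.} We expand
\[
\cH^\eps=E^\eps-\int m^\eps\cdot\bar u\de x+\frac12\|\bar u\|_{L^2}^2+\frac{\gamma_\eps}2\int|\bar u(X)|^2\de\mu.
\]
Use \eqref{e:momentum} with $\varphi=\bar u$, and note that $\int\bar u\cdot(\delta u\cdot\nabla\bar u)\de x=0$. This gives
\[
\frac{\rm d}{{\rm d}t}\int m^\eps\cdot\bar u\de x=\int\big(u^\eps\cdot a+\delta u\cdot(\delta u\cdot\nabla\bar u)-\nabla u^\eps:\nabla\bar u\big)\de x+\gamma_\eps\int V\cdot\big(a(X)+\delta V\cdot\nabla\bar u(X)\big)\de\mu.
\]
The last two terms in the expansion of $\cH^\eps$ have the derivatives
\[
\int\bar u\cdot a\de x\qquad\text{and}\qquad\gamma_\eps\int\bar u(X)\cdot\big(a(X)+\delta V\cdot\nabla\bar u(X)\big)\de\mu.
\]
The equation for $\bar u$ gives $\int\nabla\bar u:\nabla\delta u\de x=-\int(1+\gamma\bar\rho)a\cdot\delta u\de x$. We combine these identities with \eqref{e:energy}. The terms quadratic in $\delta u$ or $\delta V$ are bounded by $C\cH^\eps$, and the term $(\gamma-\gamma_\eps)\int\bar\rho\,a\cdot\delta u\de x$ is bounded by $C(|\gamma_\eps-\gamma|^2+\cH^\eps)$. The result is
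\begin{equation}\label{e:H}
\cH^\eps(t)+\int_0^t\|\nabla\delta u\|_{L^2}^2\de s+D^\eps(t)\le\cH^\eps(0)+C|\gamma_\eps-\gamma|^2+C\int_0^t\cH^\eps\de s+\gamma_\eps\int_0^tI\de s,
\end{equation}
where
\[
I=\int\bar\rho\,a\cdot\delta u\de x-\int a(X)\cdot\delta V\de\mu.
\]

\emph{Step 2: the remainder.} With $h=a\cdot\delta u$, we write $I=I_1+I_2+I_3$, where
\begin{gather*}
I_1=\int_S\big(h(\bar X)-h(X)\big)\de\mu,\qquad I_2=\int_Sa(X)\cdot\big(u^\eps(X)-V\big)\de\mu,\\
I_3=\int_{S^c}\big(h(\bar X)-a(X)\cdot\delta V\big)\de\mu.
\end{gather*}
By \eqref{e:split}, both $X_t$ and $\bar X_t$ push $\one_S\mu$ forward to densities bounded by $e^dN$. Hence \eqref{e:hajlasz} and the Cauchy--Schwarz inequality give
\[
\gamma_\eps|I_1|\le C\|\nabla h\|_{L^2}\,Q\le\frac12\|\nabla\delta u\|^2_{L^2}+C(\cH^\eps+Q^2).
\]
By \eqref{e:lagenergy} and \eqref{e:split}, respectively,
\[
\int_0^t|I_2|\de s\le C\big(\eps D^\eps(t)\big)^{1/2},\qquad|I_3|\le C\big(\mu(S^c)\cH^\eps\big)^{1/2}\le C(\eps+\cH^\eps).
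\]
Set $y(t)=\cH^\eps(t)+Q(t)^2+\frac12\int_0^t\|\nabla\delta u\|_{L^2}^2\de s$. Then \eqref{e:Q} and \eqref{e:H} give $y(t)\le b_\eps(t)+C\int_0^ty\de s$, where
\[
b_\eps(t)=\Big(\cH^\eps(0)-D^\eps(t)+C\big(\eps D^\eps(t)\big)^{1/2}\Big)_++C\eps+C|\gamma_\eps-\gamma|^2.
\]
By Gr\"onwall's inequality,
\begin{equation}\label{e:gronwall}
y(t)\le b_\eps(t)+C\int_0^Tb_\eps\de s.
\end{equation}

\emph{Step 3: conclusion.} For every $D\ge0$ we have $-D+C\sqrt{\eps D}\le C^2\eps/4$. Hence $b_\eps\le\cH^\eps(0)+C\eps+C|\gamma_\eps-\gamma|^2$, and \eqref{e:gronwall} proves \eqref{e:rate}.

For general data, \eqref{e:B} gives
\[
\cH^\eps(0)\longrightarrow\frac12\|u_0-u_*\|_{L^2}^2+\frac12\|W_0-Bu_*\|_{L^2(\mu)}^2=E_0-\langle u_0+B^*W_0,u_*\rangle+E_*=E_0-E_*.
\]
The function $D^\eps$ is nondecreasing and bounded by $\overline E$. By Lemma~\ref{l:layer}, $b_\eps\to0$ uniformly on $[t_0,T]$ for every $t_0>0$. Since $b_\eps$ is uniformly bounded, also $\int_0^Tb_\eps\de s\to0$. Now \eqref{e:fine} follows from \eqref{e:gronwall}.

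Since $\cH^\eps$ is bounded, \eqref{e:fine} shows that the first and third terms of \eqref{e:conv} tend to zero, and that $u^\eps\to\bar u$ in $L^2_tH^1_x$. Lemma~\ref{l:density} then gives $\sup_{t\le T}\|\rho^\eps_t-\bar\rho_t\|_{L^1}\to0$.
\end{proof}

\end{document}
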